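# Separating Families of Languages with a Single Rational Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cortes, Kontorovich, and Mohri proved that a language is linearly separable by some rational kernel exactly when it is stochastic. Their kernel is built from the target language. We characterize the families of languages for which one kernel suffices: they are the families accepted by probabilistic automata whose strongly connected components are drawn from a finite set. The earlier theorem is the case of a family with one member. We then determine how far a single rational kernel reaches in the two classical hierarchies of star-free languages. Over two or more letters, a level of the dot-depth hierarchy is separable if and only if it is at most 1, and a level of the Straubing–Thérien hierarchy if and only if it is at most 2. The positive results use explicit kernels and give a positive margin. The negative results hold for arbitrary real weights. We also characterize the separable families of commutative regular languages and of group languages.

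## 1 Motivation

Kontorovich, Cortes, and Mohri [7] proposed to learn a language by embedding strings in a feature space and finding a separating hyperplane. They showed that one kernel, based on subsequences, separates all piecewise-testable languages. That kernel is *rational*, meaning that a weighted transducer computes it [4]. A related approach, in which the language is itself a hyperplane, was developed by Clark, Costa Florêncio, and Watkins [3].

Cortes, Kontorovich, and Mohri [5, Theorem 1] then proved that a language is separable by some positive definite rational kernel $T\circ T^{-1}$ if and only if it is stochastic. In their proof, $T$ contains an automaton for the language. A learner, however, must choose the kernel without knowing the target, so the same kernel has to serve a whole family. For a fixed kernel, [5] gives necessary conditions on the separable languages. Kontorovich [6] and Kontorovich and Nadler [8] obtained a kernel separating all regular languages, by summing over all automata up to a given size. These works do not determine which families a single rational kernel can separate.

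We answer this question. A family is separable by one rational kernel exactly when it is *uniformly stochastic*: its members are accepted by probabilistic automata, of any size, in which only finitely many different strongly connected components occur. Dropping positive definiteness or taking polynomials in several rational kernels adds no further families. The proof attaches a kernel to each ideal of finite codimension in the free algebra and identifies exactly the decision functions of that kernel.

The characterization has sharp consequences for regular languages. The piecewise-testable languages form level 1 of the Straubing–Thérien hierarchy. We show that one rational kernel separates all of level 2. A three-state transducer already suffices for dot-depth one, which includes the locally testable languages. At the next half level of either hierarchy, every rational kernel fails. In particular, no rational kernel separates all star-free languages over two letters.

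Section 2 fixes the notation, and Section 3 proves the characterization. Section 4 treats the two hierarchies, and Section 5 treats commutative and group languages.

## 2 Preliminaries

Throughout, $\Sigma$ is a finite non-empty alphabet, $\epsilon$ is the empty string, and $\mathbb K$ is $\mathbb Q$ or $\mathbb R$.

### 2.1 Weighted and Probabilistic Automata

A *series* is a function $f:\Sigma^*\to\mathbb K$, and we write $\mathrm{Pos}(f)=\{x:f(x)>0\}$. A *representation* is a monoid morphism $\mu:\Sigma^*\to\mathbb K^{n\times n}$ with $n\ge1$. Together with a row vector $\iota$ and a column vector $\gamma$, it forms a *weighted automaton*, which computes the series $x\mapsto\iota\mu(x)\gamma$.

Series and representations are extended linearly to the algebra $\mathbb K\langle\Sigma\rangle$ of finite linear combinations of strings. All ideals are two-sided.

An automaton $A$ is *probabilistic* if $\iota$ and all rows of the matrices $\mu(a)$, $a\in\Sigma$, are probability vectors and the entries of $\gamma$ lie in $[0,1]$. With cut-point $\lambda>0$ it accepts $\{x:A(x)>\lambda\}$, and such a language is called *stochastic* [14]. A *component* of $A$ is a strongly connected component of its transition graph, together with the labels and weights of the transitions inside it.

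**Definition 1.** *A family $\mathcal L$ of languages over $\Sigma$ is* uniformly stochastic *if each $L\in\mathcal L$ is accepted with a cut-point by a probabilistic automaton $A_L$, in such a way that, up to renaming states, only finitely many components occur among all the $A_L$.*

Neither the number of copies of a component nor the transitions between components are restricted. A finite family is uniformly stochastic exactly when its members are stochastic.

### 2.2 Rational Kernels

A kernel $K:\Sigma^*\times\Sigma^*\to\mathbb K$ is *rational* if it is computed by a weighted transducer. As in [5], transducers are regulated, so we may assume that transitions labeled $\epsilon$ on both tapes have been removed. For a transducer $T$, the kernel
$$(T\circ T^{-1})(x,y)=\sum_zT(x,z)\,T(y,z)$$
is rational and positive definite symmetric (PDS) whenever the composition is defined [4]. Its feature map is $\Phi(x)=(T(x,z))_z$.

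A *decision function* of $K$ is a series
$$x\mapsto\sum_{i=1}^m\alpha_iK(x_i,x)+b,$$
with finitely many strings $x_i$ and with $\alpha_i,b\in\mathbb K$. Following [5], $K$ *separates* $L$ if $L=\mathrm{Pos}(f)$ for a decision function $f$. It separates a family if it separates each member. All our statements refer to this exact, finitely supported notion.

## 3 Families Separable with a Single Rational Kernel

We first isolate the structure shared by all decision functions of a kernel. We then construct kernels that realize every series with that structure, and deduce the characterization.

### 3.1 Triangular Automata

Let $\mathcal R$ be a non-empty set of representations. A representation is *$\mathcal R$-triangular* if, for some ordering of its states, it is block upper triangular with every diagonal block in $\mathcal R$. Let $\mathcal S(\mathcal R)$ be the set of series computed by automata with such a representation, and let
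$$J(\mathcal R)=\{g\in\mathbb K\langle\Sigma\rangle:\rho(g)=0\text{ for all }\rho\in\mathcal R\}.$$
This is a proper ideal, and it has finite codimension when $\mathcal R$ is finite. The following facts are standard.

**Lemma 1.**

1. *$\mathcal S(\mathcal R)$ is a vector space.*
2. *If $f\in\mathcal S(\mathcal R)$ and $f'\in\mathcal S(\mathcal R')$, then their pointwise product is in $\mathcal S(\{\rho\otimes\rho':\rho\in\mathcal R,\ \rho'\in\mathcal R'\})$.*
3. *If $\mu$ is $\mathcal R$-triangular with $k$ diagonal blocks, then $\mu$ vanishes on $J(\mathcal R)^k$.*

*Proof.* For the first claim, take direct sums. For the second, take the tensor product of the automata and order the pairs of blocks lexicographically. For the third, $\mu(g)$ is strictly block upper triangular for $g\in J(\mathcal R)$, and a product of $k$ such matrices is zero. □

**Lemma 2.** *Let $K$ be a polynomial in finitely many rational kernels. There is a finite set $\mathcal R$ such that $\mathcal S(\mathcal R)$ contains every decision function of $K$.*

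*Proof.* Suppose first that $K$ is computed by a transducer with state set $Q$. Let $\rho(a)$ be the matrix of its transitions labeled $(\epsilon,a)$.

Fix $y\in\Sigma^*$ and consider the states $Q\times\{0,\dots,|y|\}$, where the second coordinate counts the letters of $y$ already read. Let $D$ be the matrix of the transitions that read the next letter of $y$ and nothing on the second tape. Let $N_a$ be the matrix of those that read $a$ on the second tape, with or without the next letter of $y$.

The matrix $D$ is strictly block upper triangular, so $D^*=\sum_{j\ge0}D^j$ is a finite sum with identity diagonal blocks. The matrix $N_a$ is block upper triangular with all diagonal blocks equal to $\rho(a)$. For suitable $\iota$ and $\gamma$,
$$K(y,a_1\cdots a_n)=\iota D^*(N_{a_1}D^*)\cdots(N_{a_n}D^*)\gamma .$$
Thus $K(y,\cdot)\in\mathcal S(\{\rho\})$, and $\rho$ does not depend on $y$.

In general, apply Lemma 1 to each of the finitely many monomials of the polynomial and take the union of the resulting sets. Add the trivial representation $x\mapsto1$ to account for constants. □

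### 3.2 The Kernel of an Ideal

To reverse Lemma 2, it is not enough to find a transducer with sufficiently many features. Each feature must also be a *finite* combination of the functions $K(y,\cdot)$. We achieve this by making the transducer compute a triangular change of basis. The basis is built from the Schreier generators of an ideal, a classical tool due to Lewin [9]; see also [2, Chapter 2].

**Theorem 1.** *Let $J$ be a proper ideal of $\mathbb K\langle\Sigma\rangle$ of finite codimension $d$. There is a transducer $T_J$ with $d+1$ states such that the kernel $K_J=T_J\circ T_J^{-1}$ has the following property. A series is a finite linear combination of the functions $K_J(y,\cdot)$ if and only if it vanishes on some power of $J$.*

*Proof.* Order the strings by length and then lexicographically. This order is compatible with concatenation. Let $P$ be the set of strings that are not congruent modulo $J$ to a linear combination of smaller strings. Then $P$ is a basis of $\mathbb K\langle\Sigma\rangle/J$, contains $\epsilon$, and is closed under prefixes. Put $C=P\Sigma\setminus P$. For each $c\in C$ there are scalars $\tau_{c,p}$ with
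$$g_c=c-\sum_{p\in P,\ p<c}\tau_{c,p}\,p\ \in J .$$
Set $\tau_{c,p}=0$ for $p>c$.

Every string $z$ has a unique factorization $z=c_1\cdots c_jp$ with $c_i\in C$ and $p\in P$, obtained by repeatedly cutting off the shortest prefix not in $P$. Define
$$h(z)=j,\qquad \tilde z=g_{c_1}\cdots g_{c_j}\,p .$$
Since $\tilde z$ equals $z$ plus a combination of smaller strings, the elements $\tilde z$ form a basis of $\mathbb K\langle\Sigma\rangle$.

We claim that for $k\ge1$,
$$J^k=\sum_{c_1,\dots,c_k\in C}g_{c_1}\cdots g_{c_k}\mathbb K\langle\Sigma\rangle=\mathrm{span}\{\tilde z:h(z)\ge k\}.\tag{1}$$
The second equality follows by expanding the last factor in the new basis. For $k=1$, the span is contained in $J$ and has codimension $d$, so it equals $J$. The induction step follows by multiplying on the right by $J$ and using $\mathbb K\langle\Sigma\rangle J=J=\sum_cg_c\mathbb K\langle\Sigma\rangle$.

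Define $T_J(x,z)$ by the finite expansion $x=\sum_zT_J(x,z)\,\tilde z$. For $z=c_1\cdots c_jp$ and $a\in\Sigma$,
$$\tilde z\,a=\begin{cases}\widetilde{za}&\text{if }pa\in P,\\[2pt] \widetilde{za}+\sum_{p'\in P}\tau_{pa,p'}\;g_{c_1}\cdots g_{c_j}p'&\text{if }pa\in C.\end{cases}\tag{2}$$
Identify $z$ with the output string $[c_1]\cdots[c_j][p]$. By (2) and induction on $|x|$, the function $T_J$ is computed by the following transducer. Its states are the elements of $P$, with $\epsilon$ initial, and one further state, which is final.

- If $pa\in P$, a transition from $p$ to $pa$ reads $a$, writes nothing, and has weight 1.
- If $pa\in C$, a transition from $p$ to $\epsilon$ reads $a$, writes $[pa]$, and has weight 1. In addition, for each $p'\in P$, a transition from $p$ to $p'$ reads $a$, writes nothing, and has weight $\tau_{pa,p'}$.
- A transition from $p$ to the final state reads nothing, writes $[p]$, and has weight 1.

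Extend $T_J$ and $K_J$ linearly in their first argument. Then $T_J(\tilde z,z')$ is 1 for $z'=z$ and 0 otherwise, so $K_J(\tilde z,\cdot)=T_J(\cdot,z)$. Conversely, each $K_J(y,\cdot)$ is by definition a finite combination of the $T_J(\cdot,z)$. The two sets of functions therefore have the same span.

By (1), $T_J(\cdot,z)$ vanishes on $J^{h(z)+1}$. In the other direction, if $f$ vanishes on $J^k$, then
$$f(x)=\sum_{z:\,h(z)<k}f(\tilde z)\,T_J(x,z),\tag{3}$$
and this sum has finitely many terms. □

For example, let $J$ be generated by the elements $a-\epsilon$, $a\in\Sigma$. The change of basis is then the Magnus expansion, and $T_J(x,z)$ counts the occurrences of $z$ as a subsequence of $x$ [10, Chapter 6].

### 3.3 Characterization

The following is our main result.

**Theorem 2.** *For a family $\mathcal L$ of languages over $\Sigma$, the following are equivalent.*

1. *$\mathcal L$ is separated by a single PDS rational kernel $T\circ T^{-1}$.*
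2. *$\mathcal L$ is separated by a single kernel that is a polynomial in finitely many rational kernels, PDS or not.*
3. *There is a finite set $\mathcal R$ of representations such that every $L\in\mathcal L$ is $\mathrm{Pos}(f)$ for some $f\in\mathcal S(\mathcal R)$.*
4. *$\mathcal L$ is uniformly stochastic.*

*Proof.* The implication $1\Rightarrow2$ is trivial, and $2\Rightarrow3$ is Lemma 2. For $3\Rightarrow1$, take $J=J(\mathcal R)$. Every $f\in\mathcal S(\mathcal R)$ vanishes on a power of $J$ by Lemma 1, so it is a decision function of $K_J$ by Theorem 1.

For $4\Rightarrow3$, let $\mathcal R$ consist of the trivial representation and the representations given by the finitely many components. Ordering the components of $A_L$ topologically shows that $A_L-\lambda\in\mathcal S(\mathcal R)$.

For $3\Rightarrow4$, we remove signs and rescale, in the manner of Turakainen [17]. The scaling factor must not depend on the language, and the normal form (2) makes this possible. Let $J=J(\mathcal R)$ and
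$$\kappa=1+\max_{c\in C}\sum_{p\in P}|\tau_{c,p}| .$$
Let $L=\mathrm{Pos}(f)$, where $f$ vanishes on $J^k$, and put $Z=\{z:h(z)<k\}$. After multiplying $f$ by a positive constant, we have $|f(\tilde z)|\le1$ on $Z$. For $z,z'\in Z$, let $\nu(a)_{z,z'}$ be the coefficient of $\widetilde{z'}$ in $\tilde za$. By (2), the absolute values in each row of $\nu(a)$ sum to at most $\kappa$.

The automaton $A_L$ has the states $Z\times\{\pm1\}$ and an absorbing sink, and starts in $(\epsilon,+1)$. On letter $a$, it moves from $(z,s)$ to $(z',s\cdot\mathrm{sgn}\,\nu(a)_{z,z'})$ with probability $|\nu(a)_{z,z'}|/\kappa$. The remaining probability goes to the sink. The final weight of $(z,s)$ is $(1+sf(\tilde z))/2$, and that of the sink is $1/2$.

By induction on $|x|$, after reading $x$ the probability of $(z,+1)$ minus that of $(z,-1)$ is $T_J(x,z)/\kappa^{|x|}$. Hence (3) gives
$$A_L(x)=\frac12+\frac{f(x)}{2\kappa^{|x|}},$$
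so $A_L$ accepts $L$ with cut-point $1/2$.

Group the states $(c_1\cdots c_jp,s)$ according to $(c_1,\dots,c_j)$. By (2), a transition that leaves a group either increases $j$ or enters the sink. Every component other than the sink therefore lies within one group. All groups, for all $L$, are copies of one weighted graph on $P\times\{\pm1\}$, which depends only on $J$. Thus only finitely many components occur. □

For $\mathcal L=\{L\}$, the equivalence of conditions 1 and 4 is Theorem 1 of [5]. From now on, a family satisfying these conditions is called *separable*.

## 4 Concatenation Hierarchies

This section locates the boundary of separability in the two standard hierarchies of star-free languages.

A *marked product* over a class $\mathcal C$ is a language $L_0a_1L_1\cdots a_nL_n$ with $n\ge0$, $L_i\in\mathcal C$, and $a_i\in\Sigma$. We write $\mathrm{Pol}(\mathcal C)$ for the finite unions of marked products and $\mathrm{BPol}(\mathcal C)$ for their Boolean combinations. In a concatenation hierarchy, levels $n+\frac12$ and $n+1$ are obtained by applying $\mathrm{Pol}$ and $\mathrm{BPol}$, respectively, to level $n$. The Straubing–Thérien hierarchy starts from $\mathrm{ST}[0]=\{\emptyset,\Sigma^*\}$. The dot-depth hierarchy starts from $\mathrm{DD}[0]=\{\emptyset,\{\epsilon\},\Sigma^+,\Sigma^*\}$.

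We use three known facts; see [13] for an account.

- $\mathrm{ST}[2]=\mathrm{BPol}(\{\Gamma^*:\Gamma\subseteq\Sigma\})$ [12].
- $\mathrm{DD}[3/2]$ contains every language defined by an $\exists^*\forall^*$ first-order sentence over positions, with order, successor, and letter predicates [16].
- $\mathrm{DD}[3/2]\subseteq\mathrm{ST}[5/2]$.

### 4.1 Separable Levels

**Theorem 3.** *Let $\eta:\Sigma^*\to M$ be a morphism onto a finite monoid, and let $\mathcal C$ be the class of languages that it recognizes. There is a transducer $T$ with $|M|+1$ states and all weights equal to 1 such that $T\circ T^{-1}$ separates every language of $\mathrm{BPol}(\mathcal C)$, each with a positive margin over all of $\Sigma^*$.*

*Proof.* Let $J$ be the kernel of the linear extension $\mathbb K\langle\Sigma\rangle\to\mathbb K[M]$ of $\eta$, and let $T=T_J$. Here $P$ consists of the least preimage of each element of $M$, and $g_c=c-p$, where $p\in P$ and $\eta(p)=\eta(c)$. So every non-zero weight of $T$ is 1.

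Let $\mathcal R$ be the set of all representations that factor through $\eta$. It contains the trivial representation and is closed under tensor products, and $J\subseteq J(\mathcal R)$. By Lemma 1 and Theorem 1, every polynomial in members of $\mathcal S(\mathcal R)$ is a decision function of $K_J$.

For a marked product $L_0a_1\cdots a_nL_n$, the number of factorizations $x=x_0a_1\cdots a_nx_n$ with $x_i\in L_i$ is a series in $\mathcal S(\mathcal R)$. To see this, take $n+1$ copies of the deterministic automaton with state set $M$, as in Schützenberger's product [15]. Add a transition labeled $a_i$ from each state of $\eta(L_{i-1})$ in copy $i-1$ to the identity in copy $i$. Start at the identity of copy 0 and accept at $\eta(L_n)$ in copy $n$.

Now let $L$ be a Boolean combination of $r$ marked products, with counting series $N_1,\dots,N_r$. Put $S(x)=\{i:N_i(x)>0\}$. There is a function $\sigma$ from subsets of $\{1,\dots,r\}$ to $\{\pm1\}$ such that $x\in L$ if and only if $\sigma(S(x))=1$. Define
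$$f(x)=\sum_{S\subseteq\{1,\dots,r\}}\sigma(S)\Bigl(2^r\prod_{i\in S}N_i(x)\Bigr)^{|S|}.$$
Only subsets of $S(x)$ contribute. Let $t=2^r\prod_{i\in S(x)}N_i(x)\ge2^r$. The term $S=S(x)$ has absolute value $t^{|S(x)|}$. The other terms have total absolute value at most $(2^r-1)\,t^{|S(x)|-1}$, which is smaller. Thus $f(x)$ is a non-zero integer of sign $\sigma(S(x))$, and $L=\mathrm{Pos}(f)$.

By (3), $f(x)=\langle w,\Phi(x)\rangle$ for a finitely supported vector $w$. The margin $\inf_x|f(x)|/\|w\|$ is at least $1/\|w\|$. □

### 4.2 A Non-Separable Family

Assume that $\Sigma$ contains two letters $\mathtt a$ and $\mathtt b$, and call the strings $\mathtt b\mathtt a^j\mathtt b$, $j\ge1$, *markers*. Let $U_1,U_1',\dots,U_m,U_m'$ be pairwise disjoint finite sets of markers. Set $\beta_i(x)=1$ if $x$ has a factor in $U_i\cup U_i'$ and the leftmost such factor is in $U_i'$. Otherwise set $\beta_i(x)=0$. Let $\mathcal F$ be the family of all languages
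$$\{x:\beta_1(x)+\dots+\beta_m(x)\text{ is odd}\},\tag{4}$$
for all $m$ and all choices of the sets.

**Lemma 3.** *$\mathcal F\subseteq\mathrm{DD}[3/2]$.*

*Proof.* For a finite set $U$ of markers, let $U(s)$ be an existential formula saying that a member of $U$ starts at position $s$. The conditions $\beta_i=1$ and $\beta_i=0$ are expressed respectively by
$$\exists s\,\bigl(U_i'(s)\wedge\forall t<s\ \neg U_i(t)\bigr)\qquad\text{and}\qquad\forall s\,\neg U_i'(s)\ \vee\ \exists s\,\bigl(U_i(s)\wedge\forall t<s\ \neg U_i'(t)\bigr).$$
Both have $\exists^*\forall^*$ prenex forms, and (4) is a positive Boolean combination of them. □

A single bit $\beta_i$ can be detected with weights that decay geometrically along the string. We will show that each further bit requires a new rate of decay, whereas a fixed kernel has only boundedly many. Two elementary lemmas are needed. The second is Mal'cev's identity for nilpotent groups [11].

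**Lemma 4.** *For every finite set $\Xi\subset\mathbb C\setminus(0,\infty)$, there is a non-zero polynomial $q$ with non-negative real coefficients that vanishes on $\Xi\cup\{0\}$.*

*Proof.* Each $\xi\in\Xi$ has a power $\xi^s$, $s\ge1$, with $\mathrm{Re}\,\xi^s\le0$. The polynomial $t^{2s}-2(\mathrm{Re}\,\xi^s)\,t^s+|\xi|^{2s}$ has non-negative coefficients and vanishes at $\xi$. Let $q$ be $t$ times the product of these polynomials. □

**Lemma 5.** *Let $\mathcal I$ be an ideal with $\mathcal I^\ell=0$ in an algebra with identity $\Pi$. Let $A_0,B_0\in\Pi+\mathcal I$, and define $A_{j+1}=A_jB_j$ and $B_{j+1}=B_jA_j$. Then $A_\ell=B_\ell$, and this element is invertible in the algebra.*

*Proof.* The set $\Pi+\mathcal I$ is a multiplicative group, and
$$A_{j+1}-B_{j+1}=(A_j-B_j)(B_j-\Pi)-(B_j-\Pi)(A_j-B_j).$$
By induction, $A_j-B_j\in\mathcal I^{j+1}$. □

We also use Tverberg's theorem [18]: any list of $(r-1)(D+1)+1$ points of $\mathbb R^D$ can be partitioned into $r$ parts whose convex hulls have a common point.

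**Theorem 4.** *The family $\mathcal F$ is not separable.*

*Proof.* It suffices to treat $\mathbb K=\mathbb R$. Suppose that a finite set $\mathcal R$ satisfies condition 3 of Theorem 2 for $\mathcal F$. Let $\rho$ be the direct sum of its members, $d$ the dimension of $\rho$, and $J=J(\mathcal R)=\ker\rho$. Set $m=d+1$.

*Step 1: choice of the language.* Apply Tverberg's theorem with $2m+1$ parts to the matrices $\rho(\mathtt b\mathtt a^j\mathtt b)\in\mathbb R^{d^2}$. We obtain disjoint non-empty finite sets of markers $U_0,U_1,U_1',\dots,U_m,U_m'$. We also obtain convex combinations $e,e_1,e_1',\dots,e_m,e_m'\in\mathbb R\langle\Sigma\rangle$ of the strings in these respective sets, such that
$$e_i-e\in J\quad\text{and}\quad e_i'-e\in J\qquad(1\le i\le m).\tag{5}$$
Let $L$ be the language (4) defined by $U_1,U_1',\dots,U_m,U_m'$. By assumption and Lemma 1, $L=\mathrm{Pos}(f)$, where $f(x)=\iota\mu(x)\gamma$ and $\mu(J^k)=0$ for some $k$.

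Matrices act on row vectors. The vectors $v$ with $v\mu(z)\gamma=0$ for all $z\in\Sigma^*$ form an invariant subspace. Passing to the quotient preserves $f$ and the identity $\mu(J^k)=0$, which are all that we use below. We may therefore assume that
$$\text{for every }v\ne0\text{ there is }z\in\Sigma^*\text{ with }v\mu(z)\gamma\ne0.\tag{6}$$

Put $E=\mu(e)$. If $\chi$ is the characteristic polynomial of $\rho(e)$, then $\chi(e)\in J$, so $\chi(E)^k=0$. Hence $E$ has at most $d$ distinct eigenvalues. Let $q$ be given by Lemma 4 for the eigenvalues outside $(0,\infty)$. Note that $q$ is strictly increasing on $[0,\infty)$.

*Step 2: a repeated rate.* For $1\le i\le m$, let $H_i$ be the submonoid generated by $U_0\cup U_1\cup U_1'\cup\dots\cup U_i\cup U_i'$, and put
$$V_i=\mathrm{span}\{\iota\mu(u):u\in H_i\}.$$
These spaces increase with $i$, and $V_i$ is invariant under $E$, $\mu(e_i)$, and $\mu(e_i')$.

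For $u\in U_1'$, the element $u\,q(e)^n$ is a non-zero, non-negative combination of strings of $L$. So $\iota\mu(u)q(E)^n\gamma>0$ for all $n$, and $q(E)$ is not nilpotent on $V_1$. By the choice of $q$, the matrix $E$ has a positive eigenvalue on $V_1$, and hence on every $V_i$.

Let $r_i$ be the largest positive eigenvalue of $E$ on $V_i$. The sequence $r_1\le\dots\le r_{d+1}$ takes at most $d$ values. Fix $i\ge2$ with $r_{i-1}=r_i$, and call this value $r$.

Let $\Pi$ be the spectral projector of $E$ onto its generalized eigenspace for $r$. It is a real polynomial in $E$. Since $r$ is an eigenvalue of $E$ on $V_{i-1}$, we can fix $u\in H_{i-1}$ such that $v=\iota\mu(u)$ satisfies $v\Pi\ne0$.

*Step 3: the algebra at rate $r$.* Let $\mathcal A$ be the unital algebra generated by $E$, $\mu(e_i)$, and $\mu(e_i')$. Then $\mathcal N=\mathcal A\cap\mu(J)$ is a nilpotent ideal of $\mathcal A$, and $\mathcal A=\mathbb R[E]+\mathcal N$ by (5). It follows that
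$$\mathcal I=(E-rI)\,\mathbb R[E]\,\Pi+\Pi\mathcal N\Pi$$
is an ideal of the algebra $\Pi\mathcal A\Pi$, whose identity is $\Pi$. Since $(E-rI)\Pi$ is nilpotent, a power of $\mathcal I$ lies in the nilpotent ideal $\Pi\mathcal N\Pi$. Fix $\ell$ with $\mathcal I^\ell=0$.

The matrix $G=\Pi\,q(E)/q(r)$ lies in $\Pi+\mathcal I$. By (5), so do
$$A_0(n)=r^{-1}G^n\mu(e_i)G^n\qquad\text{and}\qquad B_0(n)=r^{-1}G^n\mu(e_i')G^n$$
for every $n\ge1$. Their entries are polynomials in $n$, because $G-\Pi$ is nilpotent.

Define $A_j(n)$ and $B_j(n)$ as in Lemma 5. Then $A_\ell(n)=B_\ell(n)$. Moreover $vA_\ell(n)\ne0$, since $v\Pi\neq0$ and $A_\ell(n)$ is invertible in $\Pi\mathcal A\Pi$. Applying (6) to $vA_\ell(1)$ gives a string $z$ for which
$$\varphi(n)=vA_\ell(n)\mu(z)\gamma=vB_\ell(n)\mu(z)\gamma$$
is a non-zero polynomial in $n$.

*Step 4: the contradiction.* In $\mathbb R\langle\Sigma\rangle$, define
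$$X_0=\frac{q(e)^n\,e_i\,q(e)^n}{r\,q(r)^{2n}},\qquad Y_0=\frac{q(e)^n\,e_i'\,q(e)^n}{r\,q(r)^{2n}},\qquad X_{j+1}=X_jY_j,\qquad Y_{j+1}=Y_jX_j .$$
Every eigenvalue $\xi\ne r$ of $E$ on $V_i$ satisfies either $q(\xi)=0$ or $0<\xi<r$. In both cases $|q(\xi)|<q(r)$. Hence, as operators on $V_i$, the matrices $q(E)^n/q(r)^n$ and $G^n$ differ by a term exponentially small in $n$.

The space $V_i$ is $\mathcal A$-invariant and contains $v$. The matrix $G^n$ grows at most polynomially, and $\ell$ is fixed. Therefore, as $n\to\infty$,
$$f(uX_\ell z)=\varphi(n)+o(1)\qquad\text{and}\qquad f(uY_\ell z)=\varphi(n)+o(1).$$
For large $n$, these two numbers are both positive or both negative.

On the other hand, $X_\ell$ and $Y_\ell$ are non-zero, non-negative combinations of strings $y$ that are non-empty products of markers from $U_0\cup U_i\cup U_i'$. A marker occurring in $uyz$ is either one of the markers composing $u$ or $y$, or lies in the suffix $\mathtt bz$. So for $j\ne i$, the bit $\beta_j(uyz)$ does not depend on $y$.

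The string $u$ contains no marker of $U_i\cup U_i'$. Since $X_\ell$ begins with $X_0$ and $Y_\ell$ begins with $Y_0$, we have $\beta_i(uyz)=0$ for all $y$ in $X_\ell$ and $\beta_i(uyz)=1$ for all $y$ in $Y_\ell$. Thus one of $uX_\ell z$ and $uY_\ell z$ is supported in $L$, and the other in its complement. The series $f$ is positive on the first and non-positive on the second, a contradiction. □

### 4.3 The Thresholds

**Corollary 1.** *Let $|\Sigma|\ge2$ and $s\in\{0,\frac12,1,\frac32,\dots\}$.*

1. *$\mathrm{DD}[s]$ is separable if and only if $s\le1$. In that case a transducer with 3 states suffices.*
2. *$\mathrm{ST}[s]$ is separable if and only if $s\le2$. In that case a transducer with $2^{|\Sigma|}+1$ states suffices.*

*Proof.* For $\mathrm{DD}[1]$, apply Theorem 3 to the morphism onto $(\{0,1\},\cdot)$ that sends every letter to 0. For $\mathrm{ST}[2]$, apply it to the morphism onto $(2^\Sigma,\cup)$ that sends a string to its set of letters. All higher levels contain $\mathcal F$ by Lemma 3, so Theorem 4 applies to them. □

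Theorem 3 deliberately works with counts rather than 0/1 features. The double-tape disambiguation proposed in [5] for obtaining such features cannot succeed on every transducer. For instance, an unambiguous transducer relating $\mathtt a^n\mathtt b^m$ to both $\mathtt a^n$ and $\mathtt a^m$ would have one path on that input if $n=m$ and two otherwise. No weighted automaton computes this number of paths, since its Hankel matrix has infinite rank.

## 5 Commutative and Group Languages

Outside the star-free languages there is a second obstruction: a rational kernel supports only finitely many periods. The proof combines Theorem 2 with a familiar oscillation argument for linear recurrences; compare [1].

**Theorem 5.** *For every separable family $\mathcal L$ of regular languages, there is an integer $N\geq1$ such that every group contained in the syntactic monoid of a member of $\mathcal L$ has exponent dividing $N$.*

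*Proof.* Let $\rho$, of dimension $d$, be the direct sum of the representations in condition 3 of Theorem 2. The field $F\subseteq\mathbb R$ generated by the entries of the matrices $\rho(a)$ is a finite extension of a purely transcendental extension $F_0$ of $\mathbb Q$.

For any string $v$, a ratio of two non-zero eigenvalues of $\rho(v)$ has degree at most $d^2[F:F_0]$ over $F_0$. A root of unity has the same degree over $F_0$ as over $\mathbb Q$. Hence there is an $N_0$, independent of $v$, such that every root of unity among these ratios has order dividing $N_0$. Put $N=2N_0$.

Let $L=\mathrm{Pos}(f)\in\mathcal L$ with $f\in\mathcal S(\mathcal R)$. Fix strings $u,v,w$, and put $g(n)=f(uv^{Nn}w)$. For large $n$,
$$g(n)=\sum_jp_j(n)\,\theta_j^n,$$
where the $p_j$ are polynomials and the $\theta_j$ are the distinct $N$-th powers of the non-zero eigenvalues of $\rho(v)$. By the choice of $N$, no ratio of two distinct $\theta_j$ is a root of unity. Also, $\theta_j/|\theta_j|$ is a root of unity only if it equals 1, because $(\xi/|\xi|)^2=\xi/\bar\xi$ is a ratio of eigenvalues for every non-zero eigenvalue $\xi$.

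We claim that membership of $uv^{Nn}w$ in $L$ is eventually constant. Since $L$ is regular, it is eventually periodic, with some period $N'$. If it is not eventually constant, then eventually $g>0$ on one residue class modulo $N'$ and $g\le0$ on another.

Among the terms with $p_j\ne0$, let $R$ be the largest modulus $|\theta_j|$, and let $D$ be the largest degree of a $p_j$ at that modulus. Then
$$g_0(n):=\frac{g(n)}{n^DR^n}=\sum_jc_j\omega_j^n+o(1),$$
where the sum is non-empty, $c_j\ne0$, and $\omega_j=\theta_j/R$ has modulus 1. The numbers $\omega_j^{N'}$ are distinct, and $\omega_j^{N'}=1$ only if $\omega_j=1$.

Consequently, along every residue class modulo $N'$, the bounded real sequence $g_0$ has the same Cesàro mean $c$, namely the coefficient of $\omega_j=1$, or zero if there is none. Along each class, its square has mean $\sum_j|c_j|^2>0$. A bounded non-negative sequence with positive mean square has positive mean. The first residue class therefore gives $c>0$ and the second gives $c<0$. This contradiction proves the claim.

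Finitely many contexts $(u,w)$ suffice to distinguish the elements of the syntactic monoid. So $v^{Nn}$ and $v^{N(n+1)}$ have the same image in it for large $n$. If the image of $v$ lies in a group, its order divides $N$. □

A *group language* is a regular language whose syntactic monoid is a group.

**Corollary 2.**

1. *A family of commutative regular languages over $\Sigma$ is separable if and only if the groups in their syntactic monoids have bounded exponent.*
2. *A family of group languages over $\Sigma$ is separable if and only if it is finite.*

*Proof.* In the first claim, necessity is Theorem 5. Conversely, let $N$ be a common multiple of the exponents. Each language of the family is a Boolean combination of conditions $|x|_a\ge t$ and $|x|_a\equiv t\pmod N$, where $|x|_a$ counts the occurrences of $a$ in $x$. The former conditions are marked products of copies of $\Sigma^*$. Theorem 3 therefore applies with $M=(\mathbb Z/N\mathbb Z)^\Sigma$.

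For the second claim, a finite family of regular languages is separable by Theorem 2. For the converse we use the solution of the restricted Burnside problem [19]: there are only finitely many finite groups with $|\Sigma|$ generators and exponent dividing $N$. Each recognizes finitely many languages over $\Sigma$, so Theorem 5 shows that a separable family is finite. □

In particular, no rational kernel separates all regular languages, even over one letter. The universal kernel of [6] is therefore not rational, and is not a polynomial in rational kernels.

## 6 Conclusion

We extended the correspondence between rational kernels and stochastic languages from single languages to arbitrary families. One kernel suffices exactly when finitely many probabilistic components suffice. This criterion yields explicit kernels for dot-depth one and for Straubing–Thérien level two, and shows that neither level can be raised. It also settles separability for commutative regular languages and for group languages.

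Two questions remain. We do not know a criterion, stated only in terms of syntactic monoids, that covers every family of regular languages. We also do not know how the margins of Theorem 3 compare with the best ones attainable.

## References

1. Jason P. Bell and Stefan Gerhold. On the positivity set of a linear recurrence sequence. *Israel Journal of Mathematics*, 157:333–345, 2007.
2. Jean Berstel and Christophe Reutenauer. *Noncommutative Rational Series with Applications*. Cambridge University Press, 2011.
3. Alexander Clark, Christophe Costa Florêncio, and Chris Watkins. Languages as hyperplanes: grammatical inference with string kernels. *Machine Learning*, 82(3):351–373, 2011.
4. Corinna Cortes, Patrick Haffner, and Mehryar Mohri. Rational kernels: theory and algorithms. *Journal of Machine Learning Research*, 5:1035–1062, 2004.
5. Corinna Cortes, Leonid Kontorovich, and Mehryar Mohri. Learning languages with rational kernels. In *Proceedings of COLT 2007*. Springer, 2007.
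6. Leonid Kontorovich. A universal kernel for learning regular languages. arXiv:0712.0840, 2007.
7. Leonid Kontorovich, Corinna Cortes, and Mehryar Mohri. Learning linearly separable languages. In *Proceedings of ALT 2006*, LNCS 4264, pages 288–303. Springer, 2006.
8. Leonid Kontorovich and Boaz Nadler. Universal kernel-based learning with applications to regular languages. *Journal of Machine Learning Research*, 10:1095–1129, 2009.
9. Jacques Lewin. Free modules over free algebras and free group algebras: the Schreier technique. *Transactions of the American Mathematical Society*, 145:455–465, 1969.
10. M. Lothaire. *Combinatorics on Words*. Addison-Wesley, 1983.
11. Anatoly I. Mal'cev. Nilpotent semigroups. *Uchenye Zapiski Ivanovskogo Pedagogicheskogo Instituta*, 4:107–111, 1953.
12. Jean-Éric Pin and Howard Straubing. Monoids of upper triangular Boolean matrices. In *Semigroups (Szeged, 1981)*, Colloquia Mathematica Societatis János Bolyai 39, pages 259–272. North-Holland, 1985.
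13. Thomas Place and Marc Zeitoun. Generic results for concatenation hierarchies. *Theory of Computing Systems*, 63, 2019. arXiv:1710.04313.
14. Michael O. Rabin. Probabilistic automata. *Information and Control*, 6:230–245, 1963.
15. Marcel-Paul Schützenberger. On finite monoids having only trivial subgroups. *Information and Control*, 8:190–194, 1965.
16. Wolfgang Thomas. Classifying regular events in symbolic logic. *Journal of Computer and System Sciences*, 25(3):360–376, 1982.
17. Paavo Turakainen. Generalized automata and stochastic languages. *Proceedings of the American Mathematical Society*, 21(2):303–309, 1969.
18. Helge Tverberg. A generalization of Radon's theorem. *Journal of the London Mathematical Society*, 41:123–128, 1966.
19. Efim I. Zelmanov. Solution of the restricted Burnside problem for groups of odd exponent. *Mathematics of the USSR-Izvestiya*, 36:41–60, 1991; and A solution of the restricted Burnside problem for 2-groups. *Mathematics of the USSR-Sbornik*, 72:543–565, 1992.
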